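# How Much Harder Is Learning than Zero-Testing? Disjoint DNF and Xor of Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty and Mansour reduced exact learning from membership queries to zero-testing. Their reduction learns disjoint DNF, Xor of decision trees and, more generally, any Xor of $t$ terms of size at most $k$. For these classes a randomized zero-test takes $O(2^k)$ queries, and learning was known to cost at most about $t$ times more.

In this paper we determine the exponent of this blow up to within a constant factor. For $2\le t\le 2^k$ let $\rho=\log t/\log(2k/\log t)$. Over $n\ge 2k$ variables, randomized adaptive exact learning needs $\Omega(2^{k+c\rho})$ membership queries, where $c>0$ is an absolute constant. This holds for disjoint DNF, and also for the Xor of just four decision trees of depth $k$. In particular both classes need $\Omega(2^{(1+c)k})$ queries when $t=2^k$ and $n=2k$, although their members are described by $2^k\,poly(k)$ bits. Conversely, with no bound on the running time, $2^{k+O(\rho)}\cdot O(k^2\log n)$ queries learn any Xor of $t$ terms of size at most $k$.

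## 1 Introduction

Two arguments are commonly used to prove lower bounds for learning from membership queries. The first is that a learner must tell apart two close functions. The second is that it must collect enough bits to name the target. They give the bounds $\Omega(2^k)$ and, for large $n$, $\Omega(2^k\log n)$ for decision trees of depth $k$ (see [BH19]). They also give the two summands in Bshouty's lower bound for sparse polynomials [Bs22].

The general upper bounds multiply these two costs. Bshouty and Mansour [BM95] show that zero-testing and learning multivariate polynomials are equivalent up to a polynomial blow up. For an Xor of $t$ terms of size $k$, Occam's razor [BEHW87] gives $O(2^k\cdot tk\log n)$ queries. The two arguments above cannot give a lower bound beyond $O(2^k+tk\log n)$.

We show that neither the sum nor the product is the right answer. A *term* is a conjunction of literals, and its *size* is the number of literals. We consider three classes of functions on $\{0,1\}^n$.

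- $XOR(n,k,t)$ contains the sums over $GF(2)$ of at most $t$ terms of size at most $k$. These are the polynomials with nonmonotone terms of [BM95].
- $DISJ(n,k,t)$ is the subclass in which no two terms can be satisfied together.
- $TREE(n,k,t)$ contains the Xors of four decision trees of depth at most $k$ that have at most $t$ leaves labeled 1 in total. It is also a subclass of $XOR(n,k,t)$.

A *learner* is a randomized adaptive algorithm that asks membership queries and identifies the target exactly with probability at least $2/3$. We count its queries in the worst case. Logarithms are to base 2. For $2\le t\le 2^k$ put
$$\rho=\frac{\log t}{\log(2k/\log t)} .$$
We prove the following, with absolute constants $c,C>0$.

**1.** For $n\ge 2k$, learning $DISJ(n,k,t)$ requires $\Omega(2^{k+c\rho})$ queries. In particular disjoint $k$-DNF requires $\Omega(2^{(1+c)k})$ queries.

A disjoint $k$-DNF has at most $2^k$ terms. For $n=2k$ the bound is therefore polynomially larger than both the cost of zero-testing and the description length. So no reduction from learning to zero-testing for this class has blow up $t^{o(1)}poly(n)$ throughout the range of $t$.

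**2.** The same lower bound holds for $TREE(n,k,t)$.

For one tree, Bshouty and Haddad-Zaknoon [BH19] use $\tilde O(4^k)+O(2^k\log n)$ queries. We know of no earlier lower bound with a base larger than 2 for disjoint DNF or for any constant number of trees. Our proof does not cover fewer than four trees.

We also show that the form of these bounds cannot be improved.

**3.** $XOR(n,k,t)$ can be learned with $O(2^{k+C\rho}k^2\log n)$ queries, if the running time is not restricted.

For $t=2^{o(k)}$ this replaces the factor $t$ in Occam's bound by $k\,t^{o(1)}$. For large $k$, $n=2k$ and $k^{\log k}\le t\le 2^k$, all three classes have query complexity
$$2^k\cdot t^{\,\Theta(1/\log(2k/\log t))}.$$
We do not optimize $c$ and $C$, and they do not match.

The lower bounds hide many single assignments in a cube of dimension about $k+r$. Arunachalam, Gilani and Mande [AGM26] also multiply the number of hidden points by the cost of finding one, in a class designed for a quantum separation. The difficulty here is that the class is given. Every term covers at least $2^r$ points, and nothing but the hidden points may change.

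We first write the hidden points as a signed sum of subcubes and then remove the overlaps. This plan comes from design theory [GJ73, K14], and spare dimensions are used to separate overlapping tiles in [GLT16, G16]. Our construction has no spare variables, since a coordinate on which all hidden points agree would be given away to the learner. The upper bound uses random restrictions, as in [BM95], together with hypercontractivity.

## 2 Signed Families of Faces

A *face* is a subcube, and an *$r$-face* has $r$ free coordinates. We write $\delta_a$ for the indicator of the point $a$, and $f\otimes g$ for the function $f(x)g(y)$.

A *family* is a finite multiset of faces, each with a sign $\pm1$. Its *sum* is the signed sum of their indicators over the integers. It *covers* the points that lie in at least one of its faces. A family is *proper* if faces of equal sign are disjoint. It is *tree-like* if, for each sign, the faces of that sign are distinct leaves of one decision tree.

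Tree-like families are proper, and they stay tree-like when we delete faces or reverse all signs. The sum of a proper family takes values in $\{0,\pm1\}$, and a point where it is nonzero lies in exactly one face. This gives the following rule.

**Gluing rule.** Let two proper families have sums $f_1$ and $f_2$. If $f_1(p)=-f_2(p)\neq0$ at every point $p$ covered by both, then their union is proper.

The *pieces* of a path $v_0,\dots,v_m$ in a cube are its edges $\{v_{j-1},v_j\}$, with sign $(-1)^{j-1}$, and its end point $\{v_m\}$, with sign $(-1)^m$. Their sum is $\delta_{v_0}$.

**Lemma 1.** Let $\mathcal F$ be a tree-like family in a cube $Y$, with sum $f$. Let $\pi^+,\pi^-$ be paths in $\{0,1\}^b$ that have positive length, start at $a$, and together flip no coordinate twice. For each face $F\in\mathcal F$, of sign $\sigma$, do one of the following.

- *Rest:* replace $F$ by $F\times\{a\}$, with sign $\sigma$.
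- *Push:* replace $F$ by the faces $F\times P$, with signs $\sigma\cdot sign(P)$, where $P$ runs over the pieces of $\pi^\sigma$.

The new family in $Y\times\{0,1\}^b$ is tree-like and has sum $f\otimes\delta_a$.

**Proof.** The sum is clear. By symmetry it is enough to give a tree for the new positive faces.

Query the first coordinate flipped by $\pi^-$. On faces that come from a positive $F$ it has the same value as in $a$. Positive faces that come from a negative $F$ use negative pieces of $\pi^-$. These pieces avoid $a$, so on them the coordinate is flipped.

According to the answer, run the old tree for the positive or the negative faces. At the leaf $F$ we are left with the single face $F\times\{a\}$, or with faces $F\times P$ for the pieces $P$ of one sign on one path. In the second case query the coordinates flipped by the edges of the other sign on that path. They are constant on each $P$ and distinguish these pieces. Finally query the remaining coordinates that are constant on the face. $\Box$

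Fix $r\ge1$. A *run* starts with a tree-like family in the zero-dimensional cube and applies Lemma 1 to one block of coordinates after another. Faces of dimension $r$ always rest. At the end, the $r$-faces form a tree-like family, called the *tail*. The sum of the other faces is a $\{0,\pm1\}$-valued function, called the *remainder*.

## 3 Simple Lower Bound for Hidden Assignments

Let $\Omega\subseteq\{0,1\}^n$, let $v:\Omega\to\{0,\pm1\}^D$, and put $w=8D\lceil\log 4D\rceil$. Suppose $\Omega$ has a symmetric and reflexive relation, called *conflict*, that holds for two independent uniform elements with probability at most $1/w^2$.

A pair $(H,H')$ of disjoint subsets of $\Omega$ is *balanced* if $|H\cup H'|\le w$, no two distinct elements of $H\cup H'$ conflict, and
$$\sum_{h\in H}v(h)=\sum_{h\in H'}v(h).$$

**Lemma 2.** Suppose that for every $H'$ there is a boolean function $g_{H'}$ such that the class $\mathcal C$ contains $g_{H'}\oplus 1_H$ whenever $(H,H')$ is balanced. Then learning $\mathcal C$ requires at least $|\Omega|/324-w$ queries.

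**Proof.** At least half of the tuples $(a_1,\dots,a_w)\in\Omega^w$ have no conflict. Fix one of them.

Any $w/2$ of the vectors $v(a_i)$ have at most $(w+1)^D\le(4D)^{3D}<2^{w/2}$ different subset sums. So they satisfy a nontrivial relation with coefficients in $\{0,\pm1\}$. Remove the indices that this relation uses, and repeat while at least $w/2$ indices remain. Add the relations, and negate the result if necessary. We get $\sigma\in\{0,\pm1\}^w$ with $\sum_i\sigma_iv(a_i)=0$ and with $m\ge w/4$ entries equal to $1$.

Now choose the $\sigma$ that occurs for the most tuples, and then the most frequent values of the $w-m$ entries $a_i$ with $\sigma_i\ne1$. This gives one set $H'$ and at least
$$\frac12\,3^{-w}\frac{|\Omega|^m}{m!}\ \ge\ \frac{(|\Omega|/81)^m}{2\,m!}$$
sets $H$ of size $m$ for which $(H,H')$ is balanced.

Consider a learner that asks $Q$ queries and never repeats one. For some setting of its coins it identifies at least half of these functions $g_{H'}\oplus1_H$. Its execution is then determined by the times at which the answer differs from $g_{H'}$, and there are at most $m$ such times. So it has at most $\sum_{i\le m}\binom Qi\le\binom{Q+m}m\le (Q+m)^m/m!$ executions. Hence $(Q+m)^m\ge(|\Omega|/81)^m/4$, which gives $Q+m\ge|\Omega|/324$. $\Box$

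## 4 From Overlapping Faces to Disjoint Faces

In this section we remove the overlaps among $M$ faces with the help of $O(r+\log M)$ more coordinates. Section 5 finds such coordinates among the original variables. A *row* of a product $X\times Y$ is a set $\{x\}\times Y$.

**Lemma 3.** Let $S:X\to\{0,\pm1\}$ be the sum of $r$-faces $F_1,\dots,F_M$ of a cube $X$, with signs $\epsilon_1,\dots,\epsilon_M$. Call $F_i$ an *anchor* if it meets the support of $S$. Assume that each point of the support lies in only one $F_i$, and that the anchors are distinct leaves of one decision tree. Let $\ell\ge 8r+64\ln M$ and $Y_1=Y_2=\{0,1\}^{2\ell}$.

Then $S\otimes\delta_0\otimes\delta_0$ is the sum of a proper family $\mathcal A\cup\mathcal B$ of $r$-faces of $X\times Y_1\times Y_2$ with the following properties.

(a) $\mathcal A$ is tree-like.

(b) Each face of $\mathcal B$ lies in the row of some $x$ that belongs to at least two of the $F_i$. Within each row, $\mathcal B$ is tree-like.

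(c) If $(x,y_1,y_2)$ is covered then $x$ lies in some $F_i$. If $(x,0,0)$ is covered then $x$ lies in an anchor.

**Proof.** Choose sets $L_1,\dots,L_M\subseteq\{1,\dots,\ell\}$ with $|L_i|\ge r$ and $|L_i\setminus L_{i'}|\ge r$ for $i\ne i'$. For uniformly random sets, each of these $M^2$ conditions fails with probability at most $e^{-\ell/32}<M^{-2}$ by Hoeffding's inequality. So such sets exist.

Split $\{0,1\}^{2\ell}$ into $\ell$ blocks of two coordinates. In each block use the paths $\pi^+=(00,10)$ and $\pi^-=(00,01)$. The *run with label $L$ and sign $\epsilon$* starts from one point of sign $\epsilon$. It pushes all faces of dimension less than $r$ in the blocks of $L$, and lets all faces rest in the other blocks. Its tail and its remainder add up to $\epsilon\delta_0$.

Every point covered in this run is zero outside the blocks of $L$. Every point in the support of the remainder is zero on fewer than $r$ blocks of $L$. Therefore, whatever the signs are:

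$(*)$ The support of the remainder for $L_i$ avoids the point $0$, and it avoids all faces of the run for $L_{i'}$ when $i'\ne i$.

Give $F_i$ the run on $Y_1$ with sign $\epsilon_i$, using the empty label if $F_i$ is an anchor and the label $L_i$ otherwise. Let $U_i$ be its remainder. For an anchor, $U_i=\epsilon_i\delta_0$.

For each $x$ with $S(x)=0$, split the faces through $x$ into pairs $\gamma=(i,i')$ with $\epsilon_i=1$ and $\epsilon_{i'}=-1$. Put $V_\gamma=U_i+U_{i'}$, and let $\mathcal V_\gamma$ be the union of the two tails. The sum of $\mathcal V_\gamma$ is $-V_\gamma$. It is tree-like, because the two runs together form one run that starts from a positive and a negative copy of a point. On $Y_2$, let $\mathcal R_\gamma$ and $R_\gamma$ be the tail and the remainder for the label $L_i$ and the sign $+1$.

At most one anchor passes through $x$. So by $(*)$, for a fixed $x$ the functions $V_\gamma$ have disjoint supports, and so do the functions $R_\gamma$.

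We take three kinds of faces.

I. $F_i\times\{y_1\}\times\{0\}$ for $U_i(y_1)\neq0$, with sign $U_i(y_1)$.

II. $\{x\}\times F\times\{y_2\}$ for a pair $\gamma$ at $x$, $F\in\mathcal V_\gamma$ and $R_\gamma(y_2)\ne0$, with sign $sign(F)R_\gamma(y_2)$.

III. $\{x\}\times\{y_1\}\times F$ for a pair $\gamma$ at $x$, $F\in\mathcal R_\gamma$ and $V_\gamma(y_1)\ne0$, with sign $-sign(F)V_\gamma(y_1)$.

In a row with $S(x)\ne0$ only the anchor contributes, and it gives $S(x)\delta_0\otimes\delta_0$. In any other row the sum is
$$\sum_\gamma\bigl(V_\gamma\otimes\delta_0-V_\gamma\otimes R_\gamma-V_\gamma\otimes(\delta_0-R_\gamma)\bigr)=0 .$$

Let $\mathcal A$ consist of kinds I and II, and let $\mathcal B$ consist of kind III.

For (a), query all of $Y_2$. If $y_2=0$, only kind I remains and we query $Y_1$. This leaves the anchors if $y_1=0$, and at most one face otherwise. If $y_2\ne0$, we query $X$. This leaves at most one $\gamma$, and we use a tree of $\mathcal V_\gamma$.

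For (b), query $Y_1$ inside the row. This leaves at most one $\gamma$, and we use a tree of $\mathcal R_\gamma$.

Property (c) holds because $R_\gamma(0)=0$, and $U_i(0)\neq0$ only for anchors.

It remains to glue. Let $(x,y_1,y_2)$ be covered by $\mathcal B$ through the pair $\gamma$, and also by $\mathcal A$. Then $y_2=0$, or $R_{\gamma'}(y_2)\ne0$ for some pair $\gamma'$ at $x$. In the second case $\gamma'=\gamma$ by $(*)$. In both cases $\delta_0-R_\gamma$ is nonzero at $y_2$, so the sum of $\mathcal B$ is nonzero at the point. The total sum in this row is zero, so the gluing rule applies. $\Box$

## 5 Lower Bound for $DISJ(n,k,t)$ and $TREE(n,k,t)$

**Theorem 1.** There is a constant $c>0$ such that, for $2\le t\le2^k$ and $n\ge2k$, learning $DISJ(n,k,t)$ or $TREE(n,k,t)$ requires at least $c\,2^{k+c\rho}$ membership queries.

We deduce it at the end of the section from the following.

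**Proposition 1.** There are constants $K_0,C_0$ such that, for integers $r\ge1$, $k\ge K_0r$, $n\ge k+r$ and $t\ge(k/r)^{C_0r}$, learning either class requires at least $2^{k+r/2}/1300$ queries.

Put $K=k/r$, and assume that $K$ is larger than a suitable constant. We call a quantity *small* if it is at most $K^{O(r)}$, with an absolute constant in the exponent.

Let $\nu=\lfloor(k+r)/2\rfloor$ and $X=Z=\{0,1\}^\nu$. We work in $X\times Z$ and ignore any other variables. An $r$-face of $X\times Z$ is a term of size $2\nu-r\le k$.

Let $q$ be the least odd integer with $q\ge\log K$. Choose $s\in\{\lfloor\nu/q\rfloor-1,\lfloor\nu/q\rfloor\}$ with $s\equiv\nu\pmod 2$. Split the $\nu$ coordinates into $s-1$ blocks of size $q$ and one last block, whose size is then odd and in $[q,3q)$. We have
$$\frac{rK}{4\log K}\le s\le\frac{rK}q .$$

Let $u$ denote the block value $10\cdots0$. A string is a *corner* if none of its blocks is $u$. It is *good* if none of its blocks is $u$, all zeros or all ones. The set $G$ of good strings satisfies
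$$|G|\ge2^\nu(1-3/K)^s\ge2^{\nu-6r/q}\ge2^{\nu-r/4}.\qquad(1)$$
Let $\mathcal D$ be the set of corners with at most $2r$ nonzero blocks. Its size is at most $(eK)^{2r}2^{6qr}$, which is small. No string in $\mathcal D$ is good.

**Claim 1.** For every good string $a$ there are a function $\varphi_a:\{0,1\}^\nu\to\{0,\pm1\}$ supported on $\mathcal D$ and a tree-like family $\mathcal T_a$ of $r$-faces with sum $\delta_a-\varphi_a$. The family covers a small number of points, and all of them are corners. Exactly one of its faces contains $a$, and the free coordinates of that face lie in the first $r$ blocks.

**Proof.** Let $a_i$ be the $i$th block of $a$, and let $wt(a_i)$ be its number of ones. The *down path* from $a_i$ clears the ones from left to right. The *up path* sets the zeros to one. The two paths flip different coordinates, and neither visits $u$. Their lengths are positive and of opposite parity.

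Make a run from one positive point, always pushing all faces of dimension less than $r$. In block $i$, faces of sign $\sigma_i$ use the down path and the others use the up path, where
$$\sigma_1=1,\qquad \sigma_{i+1}=(-1)^{wt(a_i)}\sigma_i .$$
Let $\mathcal T_a$ be the tail and $\varphi_a$ the remainder.

A face that takes the end point of either path in block $i$ has sign $\sigma_{i+1}$ afterwards. So a face uses the up path only directly after a block in which it took an edge. A final face of dimension less than $r$ is therefore zero outside at most $2r$ blocks. Thus $\varphi_a$ is supported on $\mathcal D$.

A face of the run is determined by its set of free coordinates, so there are at most $(eK)^r$ faces. The only one that contains $a$ takes the first edge in each of the first $r$ blocks and then rests. $\Box$

We apply Section 3 with
$$\Omega=G\times G,\qquad v(x,z)=\varphi_x\otimes\varphi_z,\qquad D=|\mathcal D|^2 .$$
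Then $w$ is small. Say that $(x,z)$ and $(x',z')$ conflict if $x$ agrees outside the first $2r$ blocks with a point covered by $\mathcal T_{x'}$, or if the same holds with $x$ and $x'$ exchanged. The probability of a conflict is $K^{O(r)}/|G|$. This is at most $1/w^2$, because $|G|\ge2^{rK/4}$.

Fix a balanced pair $(H,H')$. For $h\in H\cup H'$ write $h=(x_h,z_h)$, and put $\epsilon_h=1$ on $H$ and $\epsilon_h=-1$ on $H'$. The strings $x_h$ differ from each other outside the first $2r$ blocks. Let $S=1_H-1_{H'}$.

**Claim 2.** $S$ is the sum of a proper family $\mathcal F$ of $r$-faces that covers a small number of points and is the union of two tree-like families.

**Proof.** Let $\mathcal E$ consist of the families $\{x_h\}\times\mathcal T_{z_h}$, with signs multiplied by $\epsilon_h$. They lie in different rows, so $\mathcal E$ is proper. Its sum is
$$S-\sum_{y\in\mathcal D}S_y\otimes\delta_y,\qquad\text{where}\quad S_y=\sum_h\epsilon_h\varphi_{z_h}(y)\,\delta_{x_h}.$$

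Since the pair is balanced, $\sum_h\epsilon_h\varphi_{z_h}(y)\varphi_{x_h}=0$ for every $y\in\mathcal D$. Hence $S_y$ is the sum of the families $\mathcal T_{x_h}$ with $\varphi_{z_h}(y)\ne0$, with signs multiplied by $\epsilon_h\varphi_{z_h}(y)$.

There are no conflicts, so every $x_h$ lies in at most one face of this list. It lies in one exactly when $S_y(x_h)\ne0$. The anchors are constant outside the first $r$ blocks and have different values there, so they are leaves of one tree. Thus Lemma 3 applies to $S_y$, with $M$ small and $\ell=O(r\log K)$. If the list is empty we use empty families.

The *cell* of a corner $y\in Z$ is the face obtained by allowing each zero block of $y$ to be either zero or $u$. The cells partition $Z$, and each contains exactly one corner. For $y\in\mathcal D$ the cell has at least $s-2r\ge4\ell+r$ free coordinates. Use $4\ell$ of them for $Y_1$ and $Y_2$, and keep a set $W_y$ of $r$ others for Claim 3.

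Fix the coordinates of $Z$ outside $Y_1$ and $Y_2$ as in $y$. Lemma 3 gives a proper family $\mathcal A_y\cup\mathcal B_y$ in $X\times cell(y)$ with sum $S_y\otimes\delta_y$. It covers at most $M2^{r+4\ell}$ points. Let $\mathcal F$ be the union of $\mathcal E$ and all these families. Then $\mathcal F$ has sum $S$ and covers a small number of points.

Families for different $y$ do not meet. Suppose that a point is covered by $\mathcal E$ and by $\mathcal A_y\cup\mathcal B_y$. Its $Z$-part is a corner, so the point is $(x_h,y)$ for some $h$. By Lemma 3(c), $x_h$ lies in an anchor, so $S_y(x_h)\ne0$. Also $S(x_h,y)=0$, because $y$ is not good. By the gluing rule, $\mathcal F$ is proper.

A tree can find the cell of $z$ without querying a free coordinate of that cell. It queries all coordinates except the first of each block, and then the first coordinate of each block in which it saw a one. With Lemma 3(a), this shows that $\bigcup_y\mathcal A_y$ is tree-like.

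For $\mathcal E\cup\bigcup_y\mathcal B_y$, query $X$ first. By Lemma 3(b), the row of $x_h$ contains only the copy of $\mathcal T_{z_h}$. In any other row, find the cell and use Lemma 3(b) again. So this family is tree-like too. $\Box$

The two signs of the two tree-like families give four decision trees. Label the faces of $\mathcal F$ with 1, and replace each maximal subtree that contains none of them by a leaf labeled 0. The trees then have depth at most $2\nu-r\le k$ and a small number of leaves labeled 1. Their Xor is $S\bmod 2=1_{H'}\oplus1_H$. This is what Lemma 2 requires for $TREE$.

We turn to $DISJ$. Let $W$ be the set of first coordinates of the blocks $r+1,\dots,2r$ of $X$. For a set of points $A$, let $A+W$ be the set of points that agree with a point of $A$ outside $W$. Put
$$J=H'+W,\qquad g_{H'}=1-1_{J\setminus H'} .$$

**Claim 3.** The function $g=g_{H'}\oplus1_H$ is a disjoint DNF with a small number of terms, each of size at most $k$.

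**Proof.** Let $P$ and $N$ be the unions of the positive and the negative faces of $\mathcal F$. Since $H\cap J=\emptyset$,
$$g=1-1_J-S=(1-1_J-1_P)+1_N .$$
We show that $J\cap P=\emptyset$, and that the complement of $J\cup P$ can be partitioned into a small number of faces of dimension at least $r$. Then $g$ is a sum of indicators of such faces. They must be disjoint, because $g\le1$.

Let $P_0$ be the part of $P$ that comes from $\mathcal E$, and let $P_y$ be the part that comes from $\mathcal A_y\cup\mathcal B_y$. Define
$$E_0=(P_0\cup H')+W,\qquad E_y=P_y+W_y+W\quad(y\in\mathcal D).$$
(The subscript $0$ here is only a name and does not denote a string.) The sets $E_y$ lie over different cells, so they are disjoint.

They are also disjoint from $E_0$. Otherwise $E_y$ contains a point $p\in P_0\cup H'$. The $Z$-part of $p$ is a corner, so $p=(x_h,y)$ for some $h$. Since $y$ is not good, $p\in P_0$. Points of $P_y$ are zero on $W_y$, so $P_y$ contains a point $(x,y)$ where $x$ agrees with $x_h$ outside $W$. By Lemma 3(c), $x$ lies in an anchor. There are no conflicts, so this is the anchor of $x_h$. That anchor is constant on $W$, so $x=x_h$. Hence $p\in P_0\cap P_y$, which contradicts the properness of $\mathcal F$.

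We have $P_0\cap H'=\emptyset$, because $S=-1$ on $H'$. No two points of $P_0\cup H'$ differ only on $W$. It follows that $J\cap P=\emptyset$, and that the complement of $J\cup P$ has the following four disjoint parts.

1. The set $(P_0+W)\setminus P_0$. It is partitioned by the shifts of the positive faces of $\mathcal E$ by nonzero vectors supported on $W$.
2. The sets $(P_y+W_y)\setminus P_y$. They are partitioned in the same way, using $W_y$.
3. The sets $E_y\setminus(P_y+W_y)$. Each is a disjoint union of $r$-faces with free coordinates $W_y$.
4. The points outside $E_0\cup\bigcup_yE_y$.

The first three parts contain a small number of points. For the last part, query the coordinates outside $W$ in order, and stop when no point of $E_0\cup\bigcup_yE_y$ agrees with the answers. That set is small and closed under changes on $W$. So this gives a small number of faces, each of dimension at least $r$. $\Box$

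**Proof of Proposition 1.** Choose $C_0$ so that $K^{C_0r}$ bounds the numbers of leaves and terms above. Lemma 2 then applies to both classes. By (1), $|\Omega|\ge2^{2\nu-r/2}\ge2^{k+r/2-1}$. Since $w$ is small, $w\le|\Omega|/648$. So at least $|\Omega|/648\ge2^{k+r/2}/1300$ queries are needed. $\Box$

**Proof of Theorem 1.** Let $r=\lfloor c'\rho\rfloor$, where $c'>0$ is a sufficiently small constant. Since $\rho\le k$, we have $k\ge K_0r$.

Suppose $r\ge1$, and put $\kappa=2k/\log t\ge2$. Then $k/\rho\le\kappa^2$. The function $r\log(k/r)$ is increasing for $r\le k/e$, so
$$r\log\frac kr\le c'\rho\log\frac{\kappa^2}{c'}\le c'\Bigl(2+\log\frac1{c'}\Bigr)\log t\le\frac{\log t}{C_0}.$$
Proposition 1 applies, and $r\ge c'\rho/2$.

If $r=0$ then $\rho<1/c'$. Both classes contain the $2^k$ terms of size $k$ on the first $k$ variables. A deterministic algorithm with $Q$ queries identifies at most $Q+1$ of them. So a learner needs $Q\ge\frac23 2^k-1\ge2^k/6$, which is enough when $c$ is small. $\Box$

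## 6 Learning $XOR(n,k,t)$ with Membership Queries

**Theorem 2.** There is a constant $C$ such that, for $n\ge2$ and $2\le t\le2^k$, the class $XOR(n,k,t)$ can be learned with $O(2^{k+C\rho}k^2\log n)$ membership queries. No bound on the running time is claimed.

In this section and in the appendix, functions are added over $GF(2)$. We write $\mu$ for the uniform measure, and we identify a function with the set where it equals 1. We use two standard facts.

- A nonzero polynomial $g$ over $GF(2)$ of degree at most $d$ has $\mu(g)\ge2^{-d}$. This is the zero-test of [BM95].
- Let $f$ belong to a class of at most $2^b$ functions, and let $1\le\beta\le b$. After $O(b/\epsilon)$ independent examples, with probability at least $1-2^{-\beta}$ every consistent member of the class has error less than $\epsilon$ [BEHW87].

For a term $A$, let $B(A,R)$ be the set of assignments that falsify at most $R$ of its literals. A *ball* is a set $B(A,k/10)$ where $A$ has size between $0.99k$ and $k$. Its measure is at most $2^{-0.99k+H_2(0.1)k}\le2^{-k/2}$, where $H_2$ is the binary entropy.

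The algorithm rests on the fact that the errors of a good hypothesis lie mostly in a few balls.

**Lemma 4.** There is a constant $K_1$ with the following property. Let $t\ge2$, $K=k/\log t\ge K_1$ and $j=\lceil2\log(4t)/\log K\rceil$. Let $g\in XOR(n,k,t)$ satisfy $\mu(g)\le\delta$, where $2^{-k}\le\delta\le t2^{-k}$. Then some union $\Gamma$ of at most $2\delta2^{k+j}$ balls satisfies $\mu(g\setminus\Gamma)\le\delta/16$.

The appendix proves this lemma.

**Proof of Theorem 2.** Let $f$ be the target and put $\beta=k\log(2n+2)$. The class has at most $2^{t\beta}$ members, and there are at most $2^{m\beta}$ unions of at most $m$ balls.

If $k/\log(2t)<K_1$, then $t=2^{O(\rho)}$. In this case Occam's razor with $\epsilon=2^{-k}$ proves the theorem. Otherwise we use Lemma 4 with $2t$ in place of $t$. Then $j=O(\rho)+1$, and $t2^j\le2^{k/2}$ if $K_1$ is large.

First, $O(\beta2^k)$ uniform queries give $h\in XOR(n,k,t)$ with $\mu(f+h)\le\delta$, where $\delta=t2^{-k}$. While $\delta\ge2^{-k}$, we halve $\delta$ by the following two steps. Put $g=f+h$ and $m=\lfloor2\delta2^{k+j}\rfloor$.

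*Step 1.* Ask $N=\Theta(m\beta/\delta)=O(\beta2^{k+j})$ uniform queries. Choose a union $\Gamma$ of at most $m$ balls that leaves the fewest sample points of $g$ uncovered.

By the Chernoff bound, the union from Lemma 4 leaves fewer than $3\delta N/32$ of them, except with probability $e^{-\Omega(\delta N)}$. A fixed union with $\mu(g\setminus\Gamma)>\delta/8$ leaves more than $3\delta N/32$, with the same bound on the exception. So with probability at least $1-2^{-\beta}$, the chosen union satisfies $\mu(g\setminus\Gamma)\le\delta/8$.

*Step 2.* If $\mu(\Gamma)>\delta/4$, ask
$$O(t\beta\mu(\Gamma)/\delta)=O(t\beta2^{j+k/2})=O(\beta2^k)$$
queries chosen uniformly from $\Gamma$. Otherwise ask none. Choose $h'\in XOR(n,k,t)$ that is consistent with the answers and satisfies $\mu((h+h')\setminus\Gamma)\le\delta/8$. Such a function exists, because $f$ is one.

Outside $\Gamma$, the error of $h'$ has measure at most $\delta/4$ by the triangle inequality. Inside $\Gamma$ it has measure at most $\delta/4$ by Occam's razor, with probability at least $1-2^{-\beta}$. Replace $h$ by $h'$ and $\delta$ by $\delta/2$.

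After at most $k+1$ rounds we have $\delta<2^{-k}$, and then $h=f$. The probability of failure is at most $(2k+3)2^{-\beta}\le1/3$. The number of queries is $O(k\beta2^{k+j})$. $\Box$

## 7 Appendix

**Proof of Lemma 4.** We may assume $g\ne0$. Fix a representation of $g$ by at most $t$ terms of size at most $k$. Put $\eta=10^{-4}$ and $\theta=2^{-k-j}$. All estimates below hold when $K_1$ is large enough.

Call a term $A$ *heavy* if its size is between $(1-3\eta)k$ and $k$ and
$$\mu\bigl(g\cap B(A,6\eta k)\bigr)\ge\theta .$$
It need not be a term of $g$. We show that most points of $g$ satisfy a heavy term, and then that the heavy terms fall into few clusters.

*Finding a long monomial.* We use the small-set expansion theorem [O14, Chapter 9]. Let $x$ be uniform. Let $x'$ keep each coordinate of $x$ independently with probability $\eta$, and be uniform on the other coordinates. The theorem says that
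$$\Pr[x\in g,\ x'\in g]\le\mu(g)^{2/(1+\eta)}.$$

Choose $x$ uniformly from $g$. Put each variable in a set $I$ independently with probability $\eta$, and let $g'$ be $g$ with the variables of $I$ fixed as in $x$. The theorem gives $E[\mu(g')]\le\delta^{1-2\eta}$. So with probability at least $31/32$,
$$\mu(g')\le32\,\delta^{1-2\eta}\le2^{-(1-3\eta)k}.$$
Also, with probability at least $1-te^{-\eta^2k}\ge31/32$, every term of $g$ with more than $\eta k$ literals false at $x$ has such a literal on $I$.

Hence at least $15/16$ of the points $x\in g$ have a set $I$ with both properties. Fix such $x$ and $I$. Since $g'\ne0$, its polynomial contains a monomial on a set $M$ of variables with $(1-3\eta)k\le|M|\le k$ and $M\cap I=\emptyset$. Let $A$ be the term on $M$ that $x$ satisfies. We prove that $A$ is heavy.

*Taking a derivative.* Put each variable of $M$ in a set $D$ independently with probability $\eta$. Call a term of $g$ *full* if it involves all variables of $D$. Let $L=\lceil\ln(4t)/\eta\rceil$, so that $L\le\eta k$.

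A term that omits more than $L$ variables of $M$ is full with probability at most $1/(4t)$. Also $\Pr[|D|>2\eta k]\le1/2$. So we can fix $D$ such that $|D|\le2\eta k$ and every full term omits at most $L$ variables of $M$.

Let $\Delta g$ be the sum of $g$ over all assignments to $D$. It equals the sum of the full terms with their literals on $D$ deleted. The polynomial $g'$ has a monomial containing $D$, so $\Delta g'\neq0$. Choose an assignment $y$ that agrees with $x$ on $I$ and has $\Delta g(y)=1$.

Outside $D$, the assignment $y$ satisfies some full term. That term has no literal on $I$ false at $x$, so it has at most $\eta k$ literals false at $x$. Therefore $x$ and $y$ differ on at most $\eta k+L\le2\eta k$ variables of $M\setminus D$.

*Localizing.* Put each variable of $M\setminus D$ in a set $V$ independently with probability $p=\ln(4t)/(\eta k)$. We want two properties.

(i) Every term of $g$ with more than $\eta k$ literals on $M\setminus D$ false at $y$ has such a literal on $V$.

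(ii) Every full term omits fewer than $j$ variables of $V$.

A given term violates (i) with probability at most $1/(4t)$. Since $L/j=O(\log K)$ and $p=O(1/K)$, a given full term violates (ii) with probability at most
$$\binom Ljp^j\le\Bigl(\frac{eLp}j\Bigr)^j\le K^{-j/2}\le\frac1{4t}.$$
So we can fix $V$ with both properties.

Let $g''$ be $\Delta g$ with the variables of $V$ fixed as in $y$. It is nonzero, and by (ii) its degree is at most $k-|D|-|V|+j$. Each assignment with $g''=1$ extends to a point $z\in g$, by using $y$ on $V$ and a suitable value on $D$. These points $z$ have measure at least
$$2^{-|D|-|V|}\mu(g'')\ge2^{-k-j}=\theta .$$

Outside $D$, each such $z$ satisfies a full term. That term has no literal on $V$ false at $y$. By (i) it has at most $\eta k$ literals on $M\setminus D$ false at $y$. So $z$ and $y$ differ on at most $\eta k+L\le2\eta k$ variables of $M\setminus D$. Altogether $z$ and $x$ differ on at most $6\eta k$ variables of $M$. This proves that $A$ is heavy.

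*Clustering.* Let $A$ and $A'$ be heavy terms with at most $0.9k$ common literals. If $B(A,6\eta k)$ and $B(A',6\eta k)$ meet, then at most $12\eta k$ variables occur in the two terms with opposite signs. The terms then involve at least $(1.1-18\eta)k\ge1.09k$ variables together. Since $H_2(6\eta)<0.01$,
$$\mu\bigl(B(A,6\eta k)\cap B(A',6\eta k)\bigr)\le2^{-1.09k+2H_2(6\eta)k}\le2^{-1.05k}.$$

Suppose there are $m=\lceil2\delta/\theta\rceil$ heavy terms, any two of which have at most $0.9k$ common literals. We have $j\le2\log t$, so $m2^j\le3t^5\le2^{0.01k}$. Inclusion and exclusion gives
$$\mu(g)\ge m\theta-m^22^{-1.05k}>m\theta/2\ge\delta,$$
a contradiction. So a maximal collection $A_1,A_2,\dots$ of such terms has fewer than $2\delta2^{k+j}$ members.

Every heavy term has more than $0.9k$ literals in common with some $A_i$. So every point that satisfies a heavy term lies in one of the balls $B(A_i,k/10)$. These balls therefore contain at least $15/16$ of the points of $g$. $\Box$
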